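# The Exact Cost of Adaptation and Monitoring in Specification Tests for Time Series Models

Claude

*Autonomous unpublished manuscript*

We sharpen the rate-optimality theorem of Chen and Gao (2007) to an exact constant and extend it to tests that are monitored continuously. The setting is a geometrically mixing regression on a cube, with a smooth identified null family and martingale difference errors that obey a known conditional moment bound of order above two. Against bounded Sobolev alternatives of any positive order, adapting to a set of smoothness indices of packing dimension $D$ costs exactly $D\log\log n$ in the separation rate. Monitoring raises the cost to $(1+D)\log\log n$. The proposed tests keep their level in finite samples.

## 1. INTRODUCTION

Let observations be generated by the time series regression

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,2,\ldots,\tag{1.1}$$

where $X_t\in R^d$ and the errors are possibly heteroscedastic martingale differences. Given a family $\mathcal M=\{m_\theta:\theta\in\Theta\}$, we wish to test, on $S=[0,1]^d$,

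$$H_0:\ m\in\mathcal M\qquad\text{against}\qquad H_1:\ m=m_\theta+\Delta\notin\mathcal M,\tag{1.2}$$

where $\Delta$ has unknown smoothness $s$.

For independent data, Horowitz and Spokoiny (2001) detect alternatives at distance $C(n^{-1}\sqrt{\log\log n})^{2s/(4s+d)}$ from $\mathcal M$. Chen and Gao (2007, Theorem 3.4) obtain this rate for mixing time series, with $s\ge\max(2,d/4)$ and $C$ sufficiently large. Guerre and Lavergne (2005) and, for dynamic models, Guay and Guerre (2006) reach it with simpler critical values. Sang, Lin and Zhu (2026) give recent minimax rates for independent data and known regularity.

Exact constants are known in simpler models. In Gaussian white noise, Ermakov (1990) found the constant for known $s$. Spokoiny (1996) showed that adaptation over an interval of $s$ requires the iterated logarithm, and Ingster and Suslina (2003, Chapter 7) obtained the sharp adaptive boundary. Ingster and Sapatinas (2009) treated independent regression data with a known design and known $s$, and left adaptation open.

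All these tests use a sample size fixed in advance, although time series models are usually rechecked as data arrive. Open-ended tests pay an iterated logarithm of their own (Farrell, 1964). Nonparametric versions are studied by Balsubramani and Ramdas (2016), Fawzi et al. (2021) and Shekhar and Ramdas (2024).

This paper determines how the two costs combine in model (1.1). Under the assumptions in the appendix, the detection boundary is

$$\left\{\frac{c\log\log n}{\Lambda_s\,n^2}\right\}^{s/(4s+d)},$$

where $\Lambda_s$ is an explicit functional of the unknown design density and variance function. If $s$ ranges over a set of packing dimension $D$, the critical value is $c=D$ for fixed-sample tests and $c=1+D$ for sequential tests. We know of no earlier result giving the dimension formula or the sequential constant, even in white noise.

Section 2 constructs the tests, and Section 3 states their properties and compares the assumptions with those of Chen and Gao. The appendix contains the assumptions and proofs.

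## 2. THE ADAPTIVE TESTS

An *admissible kernel* $K$ is a finite list of pairs $(\chi_l,\kappa_l)$ of real functions in $C_c^\infty(R^d)$, where $\kappa_l$ is even and $k_l(\xi)=\int\kappa_l(z)e^{-i\xi\cdot z}dz\ge0$. For a bandwidth $h$ put

$$K_h(x,y)=h^{-d}\sum_l\chi_l(x)\chi_l(y)\kappa_l\{(x-y)/h\},\qquad x,y\in S,\tag{2.1}$$

and $K_h=0$ off $S^2$. This kernel is nonnegative definite. Its *symbol* is $v_K(x,\xi)=\sum_l\chi_l^2(x)k_l(\xi)$. Fix a countable family $\mathcal K$ of admissible kernels that is dense, for each list length, in the norm $\sum_l(\|\chi_l\|_\infty+\|\kappa_l\|_1+\|\kappa_l\|_2)$.

For an integer $B\ge2$, let $I_1,\ldots,I_B$ be successive blocks of $\{1,\ldots,n\}$ of length $N=\lfloor n/(B+1)\rfloor$, separated by gaps of length $\lfloor N/B\rfloor$. Let $U_t(\theta)=\{Y_t-m_\theta(X_t)\}1(X_t\in S)$. For $\lambda>0$ and $t\in I_j$ define

$$b_t(\theta)=\lambda\sum_{i<j}\sum_{u\in I_i}K_h(X_t,X_u)U_u(\theta),$$

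and let $b_t=0$ outside the blocks. With $q\in(2,3]$ and the moment bound $C_q$ of Assumption A.1, set

$$\ell_n(\theta)=\sum_{t\le n}\Big\{b_tU_t-\tfrac12b_t^2U_t^2-C_q|b_t|^q\Big\}.\tag{2.2}$$

This is a penalized expansion of the dual empirical likelihood $\sum\log(1+b_tU_t)$, with multipliers computed from the past. Predictable multipliers and exponential supermartingales of this kind are familiar; see Delyon (2009) and Waudby-Smith and Ramdas (2024).

We now average over the tuning parameters. Let $\mu$ be a probability measure on $(0,\infty)$. Draw independently $s'\sim\mu$, a pair $(K,B)$ from a distribution charging every point of $\mathcal K\times\{2,3,\ldots\}$, and integers $z_1,z_2$ with probabilities proportional to $(1+z^2)^{-1}$. Put

$$h=2^{-j/B},\qquad j=\Big\lfloor\frac{2B\log_2n}{4s'+d}\Big\rfloor+z_1,\qquad\lambda=2^{z_2/B}h^{d/2}/n.\tag{2.3}$$

Writing $\Pi_n$ for the resulting discrete law of $(K,B,h,\lambda)$, the test statistic is

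$$T_n=\inf_{\theta\in\Theta}\int\exp\{\ell_n(\theta)\}\,d\Pi_n.\tag{2.4}$$

The *fixed-sample test* rejects $H_0$ when $T_n\ge1/\alpha$, where $0<\alpha<1$.

For monitoring, let $(w_n)$ be the distribution of $\lfloor2^{k/B'}\rfloor$, where $k$ and $B'$ are independent positive integers with probabilities proportional to $1/\{k\log^2(k+1)\}$ and $2^{-B'}$. The *sequential test* rejects at the time

$$\tau=\inf\{n:\ w_nT_n\ge1/\alpha\}.\tag{2.5}$$

## 3. MAIN RESULTS

The level guarantee needs neither stationarity nor mixing.

**Theorem 3.1.** *Under Assumption A.1 and $H_0$, $P(T_n\ge1/\alpha)\le\alpha$ for every $n$, and $P(\tau<\infty)\le\alpha$.*

Let $f$ be the design density and $\sigma^2$ the variance bound in Assumption A.2. Write $\|g\|_f^2=\int_Sg^2f$ and $\rho(m,\mathcal M)=\inf_\theta\|m-m_\theta\|_f$. The squared norm $\|g\|_s^2$ of $H^s(S)$ is the minimum of $\int(1+|\xi|^2)^s|\hat G(\xi)|^2d\xi$ over extensions $G$ of $g$, where $\hat G$ is the unitary Fourier transform.

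Fix $L>0$. Let $\mathcal B(s,\rho)$ consist of the laws that satisfy Assumptions A.1 and A.2 and have

$$\|m-m_\theta\|_s\le L\ \text{ for some }\theta\in\Theta,\qquad\rho(m,\mathcal M)\ge\rho.\tag{3.1}$$

A test *detects* $(s,\rho_n)$ if its probability of rejecting at time $n$, or by time $n$ in the sequential case, tends to one uniformly over $\mathcal B(s,\rho_n)$. With $\omega_d$ the volume of the unit ball, define

$$\Lambda_s=\frac{(2\pi)^d(2s+d)}{2\omega_d(4s+d)\int_S\sigma^4f^{d/(2s)}}\Big\{\frac d{(4s+d)L^2}\Big\}^{d/(2s)},\qquad r_n(s,\Gamma)=\Big(\frac\Gamma{\Lambda_sn^2}\Big)^{s/(4s+d)}.\tag{3.2}$$

Finally, let $H_n(s)=-\log\mu\{s':|s'-s|\le1/\log n\}$.

**Theorem 3.2.** *Let $s>0$ and $\varepsilon>0$, and suppose that Assumption A.3 holds. Let $\Gamma_n\to\infty$ with $\Gamma_n=O(\log\log n)$, and put $\rho_n=(1+\varepsilon)r_n(s,\Gamma_n)$.*

*(i) If $\Gamma_n\ge H_n(s)$ for large $n$, the fixed-sample test detects $(s,\rho_n)$.*

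*(ii) If $\Gamma_n\ge H_n(s)+\log\log n$ for large $n$, the sequential test detects $(s,\rho_n)$.*

*Both statements are uniform over $(f,\sigma)$ in any set of pairs of positive continuous functions that is compact in the supremum norm.*

The tests do not use $s$, $L$, $f$ or $\sigma$.

For the converse, let $\mathcal N(\delta)$ be the largest size of a $\delta$-separated subset of a bounded set. The upper box dimension of that set is $\limsup_{\delta\to0}\log\mathcal N(\delta)/\log(1/\delta)$. The packing dimension $\dim\mathcal S$ is the infimum, over countable covers of $\mathcal S$ by bounded sets, of the supremum of their upper box dimensions (Tricot, 1982). Let $P_0$ be the independent Gaussian null law in Assumption A.4.

**Theorem 3.3.** *Suppose that Assumptions A.3(i) and A.4 hold, and let $c>0$. For an arbitrary test, let $\mathcal S_c$ be the set of $s$ for which it detects $(s,r_n(s,c\log\log n))$.*

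*(i) For fixed-sample tests with asymptotic size at most $\alpha$ under $P_0$, $\dim\mathcal S_c\le c$.*

*(ii) For a stopping time $\tau$ with $P_0(\tau<\infty)\le\alpha$, the set $\mathcal S_c$ is empty if $c<1$, and $\dim\mathcal S_c\le c-1$ otherwise.*

The two bounds match, which gives our main result.

**Theorem 3.4.** *Let $\mathcal S\subset(0,\infty)$ be nonempty, with $\dim\mathcal S=D$. Suppose that Assumption A.3 holds for each $s\in\mathcal S$ and that Assumption A.4 holds. Put $c^*=D$ for fixed-sample tests and $c^*=1+D$ for sequential tests.*

*There is a measure $\mu$ for which the tests of Section 2 detect $(s,r_n(s,c\log\log n))$ for every $s\in\mathcal S$ and every $c>c^*$. If $0<c<c^*$, every test of level $\alpha$ fails to do so for some $s\in\mathcal S$.*

The table lists three cases.

| Set of smoothness indices | Fixed-sample $c^*$ | Sequential $c^*$ |
|---|---|---|
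| A point or a countable set | $0$ | $1$ |
| A middle-thirds Cantor set | $\log2/\log3$ | $1+\log2/\log3$ |
| An interval, including $(0,\infty)$ | $1$ | $2$ |

Thus the rate of Chen and Gao survives continuous monitoring. Under full adaptation, monitoring asymptotically multiplies the required sample size by $\sqrt2$, whatever $s$ and $d$ are.

The Hölder norm of Chen and Gao involves derivatives of integer order. For integer $s$, their smoothness class lies in (3.1) with a suitable $L$. Give $\mu$ an atom at each positive integer, and a component with a positive continuous density. The fixed-sample test then detects these classes whenever $\rho_nn^{2s/(4s+d)}\to\infty$, with no iterated logarithm, and it attains every $c>1$ at all other $s$. This is consistent with Spokoiny's lower bound, which concerns an interval of $s$.

**Remark 3.1.** Hölder balls of fractional order $s$ are not contained in $H^s(S)$. For them Theorem 3.2 holds with $1+\varepsilon$ replaced by a large constant, provided Assumption A.3(ii) is replaced by boundedness of $\mathcal M$ in the Hölder norm.

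**Remark 3.2.** Compared with Chen and Gao, we drop the lower limit on $s$, the fourth moments, and the differentiability of $f$ and $\sigma$. We take $S$ to be a cube and $\Theta$ compact, require more smoothness of $m_\theta$, and bound a moment conditionally on the past. The size is at most $\alpha$ and need not converge to $\alpha$.

If $C_q$ is unknown, it can be replaced in (2.2) by $\log n$. Theorem 3.2 is unchanged, and the fixed-sample test has level $\alpha$ once $\log n\ge C_q$. The power results are asymptotic, and we do not study the computation of (2.4).

## APPENDIX

### A.1. Assumptions

**Assumption A.1.** For some filtration $(\mathcal F_t)$, $X_t$ is $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. On $\{X_t\in S\}$, $E(\epsilon_t|\mathcal F_{t-1})=0$ and $E(|\epsilon_t|^q|\mathcal F_{t-1})\le C_q$, where $q\in(2,3]$ and $C_q$ are given.

**Assumption A.2.** The process $(X_t,Y_t)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le C_\alpha e^{-k/C_\alpha}$. On $S$, $X_t$ has density $f$, $|m|\le C_m$, and $E(\epsilon_t^2|\mathcal F_{t-1})\le\sigma^2(X_t)$. The functions $f$ and $\sigma$ are positive and continuous on $S$, and $C_\alpha,C_m$ are fixed.

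**Assumption A.3.** (i) The set $\Theta\subset R^p$ is compact. On a neighbourhood of $\Theta$, $m_\theta(x)$ and its $\theta$-derivatives up to order $\lfloor p/2\rfloor+2$ are continuous in $\theta$ and bounded uniformly in $\theta$ and $x\in S$. Also $\|m_\theta-m_{\theta'}\|_{L^2(S)}\ge C_I|\theta-\theta'|$ on $\Theta$, with $C_I>0$.

(ii) The map $\theta\mapsto m_\theta$ is continuous from $\Theta$ into $H^s(S)$.

**Assumption A.4.** For some $\theta_0\in\Theta$, $\sup_S|m_{\theta_0}|<C_m$. Moreover $C_q\ge E|N(0,1)|^q\sup_S\sigma^q$. Under $P_0$ the data are independent and identically distributed, $X_t$ has density $f$ on $S$, and $Y_t$ given $X_t=x\in S$ is $N(m_{\theta_0}(x),\sigma^2(x))$.

Assumption A.4 only ensures that the model contains the Gaussian laws used in the lower bound.

### A.2. Technical Lemmas

We set $\epsilon_t$ and all functions of $X_t$ equal to zero when $X_t\notin S$. Put

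$$v(x,\xi)=\frac{(f(x)-|\xi|^{2s})_+}{f^2(x)},\qquad J=(2\pi)^{-d}\int_S\int\sigma^4f^2v^2\,d\xi\,dx.$$

Polar coordinates give

$$J=\frac{8s^2\omega_d\int_S\sigma^4f^{d/(2s)}}{(2\pi)^d(2s+d)(4s+d)},\qquad\frac{\iint\sigma^4vf}{(2\pi)^d}=\frac{4s+d}{4s}J,\qquad\frac{\iint\sigma^4v|\xi|^{2s}}{(2\pi)^d}=\frac d{4s}J.\tag{A.1}$$

For $r=r_n(s,\Gamma)$ define $h_0$ and $\lambda_0$ by

$$h_0^{2s}L^2=\frac{d\,r^2}{4s+d},\qquad\lambda_0=\frac{4s}{4s+d}\,\frac{r^2h_0^d}J.\tag{A.2}$$

Then (3.2) is equivalent to

$$n^2\lambda_0\frac{4s}{4s+d}r^2=n^2\lambda_0^2Jh_0^{-d}=4\Gamma.\tag{A.3}$$

The function $v$ is a localized form of Ermakov's weights. Efromovich and Pinsker (1996) use a comparable localization in estimation. The first lemma realizes $v$ by a kernel.

**Lemma A.1.** *For every $\eta>0$ there is $K\in\mathcal K$ such that, for all small $h$ and all $g\in H^s(S)$,*

$$Q_h(g):=\iint K_h(x,y)(gf)(x)(gf)(y)\ge(1-\eta)\|g\|_f^2-(1+\eta)h^{2s}\|g\|_s^2,\tag{A.4}$$

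$$V_h:=\iint K_h^2(x,y)(\sigma^2f)(x)(\sigma^2f)(y)\le(1+\eta)Jh^{-d}.\tag{A.5}$$

*The same $K$ serves throughout a uniform neighbourhood of $(f,\sigma)$.*

**Proof:** Extend $g$ by zero, and put $t=\min(s/2,1/4)$. Extension by zero is bounded on $H^t$ because $t<1/2$, and $\|g\|_t\le C\|g\|_{L^2}^{1-t/s}\|g\|_s^{t/s}$ by interpolation. Hence

$$h^{2t}\|g\|_{H^t(R^d)}^2\le C(\|g\|_f^2+h^{2s}\|g\|_s^2).\tag{A.6}$$

Any even, nonnegative, continuous function of $\xi$ with compact support can be approximated by admissible functions $k$, uniformly, in $L^2$, and in $L^1$ with any polynomial weight. Indeed, convolve it with a rescaled probability density proportional to $|\hat\psi|^2$, for a real $\psi\in C_c^\infty$.

Fix a large $R$ and an admissible $k_*$ with $k_*\ge1/\min f$ on $|\xi|\le R$. Next take $\chi_l$ with supports of diameter at most $\delta$, such that $\sum\chi_l^2=1$ on $S$ and $\sum\chi_l^2\le1$ everywhere. Pick $x_l\in S\cap\operatorname{supp}\chi_l$ and write $f_l=f(x_l)$. Call $l$ interior if $\operatorname{supp}\chi_l\subset S$. For interior $l$ choose $k_l$ within $\delta$ of $v(x_l,\cdot)$, uniformly and in $L^2$. Otherwise let $k_l=k_*$. In the two cases, respectively,

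$$f_l^2k_l(\xi)\ge f_l-|\xi|^{2s}-C\delta,\qquad f_l^2k_l(\xi)\ge f_l(1-|\xi/R|^{2t}).$$

We have $Q_h(g)=\sum_l\int k_l(h\xi)|\widehat{\chi_lfg}|^2d\xi$. Replacing $f$ by $f_l$ changes this by $o(1)\|g\|_f^2$ as $\delta\to0$ with $R$ fixed. Therefore

$$Q_h(g)\ge\{1-o(1)\}\|g\|_f^2-h^{2s}\sum_{l\ \rm interior}\|\chi_lg\|_{H^s}^2-C(h/R)^{2t}\sum_l\|\chi_lg\|_{H^t}^2.\tag{A.7}$$

The commutator of $\chi_l$ with the Fourier multiplier $(1+|\xi|^2)^{u/2}$ is compact from $H^u$ to $L^2$. Ehrling's lemma then gives

$$\sum_l\|\chi_lG\|_{H^u}^2\le(1+\delta)\|G\|_{H^u}^2+C_\delta\|G\|_{L^2(S)}^2$$

on any closed subspace of $H^u(R^d)$ on which restriction to $S$ is injective. Apply this with $u=s$ to minimal extensions, and with $u=t$ to functions vanishing off $S$. By (A.6) and (A.7), we obtain (A.4) on taking $R$ large, then $\delta$ small, then $h$ small.

A change of variables and Plancherel's identity give

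$$h^dV_h\to(2\pi)^{-d}\iint\sigma^4f^2v_K^2.\tag{A.8}$$

Here $v_K^2\le\sum\chi_l^2k_l^2$, and the non-interior supports cover volume $O(\delta)$. This proves (A.5).

Small changes of $K$ in the norm of Section 2 make small changes, uniformly in $h$, to the operator norm of $K_h$ and to $h^dV_h$. The two inequalities are likewise stable under uniformly small changes of $(f,\sigma)$. Starting from $\eta/2$ therefore gives the remaining claims. ∎

In Lemmas A.2–A.4, Assumptions A.1, A.2 and A.3(i) hold, $K$ and $B$ are fixed, $\Gamma\to\infty$ with $\Gamma=O(\log\log n)$, $h\asymp h_0$, $\lambda\asymp\lambda_0$ and $\rho(m,\mathcal M)\ge r$. Stochastic orders are uniform in the law and in $\theta$, and $c_0$ denotes small positive constants. With $M=h^{-d}$,

$$r^2\asymp\lambda M\asymp\sqrt{\Gamma M}/n,\qquad\lambda^2n^2M\asymp\Gamma,\qquad n^{c_0}\le M\le n^{2-c_0}.\tag{A.9}$$

We use the covariance inequality of Dehling and Philipp (1982). If Hilbert-valued $\xi,\xi'$ are measurable with respect to $\sigma$-fields with mixing coefficient $a$, then

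$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le Ca^{1-2/\gamma}\|\xi\|_{L^\gamma}\|\xi'\|_{L^\gamma},\qquad2<\gamma\le\infty,$$

with an absolute constant $C$. For $\xi_t=\xi(X_t,Y_t)$ it yields

$$E\Big\|\sum_{t\in I}(\xi_t-E\xi_t)\Big\|^2\le C_\gamma|I|\,\|\xi_1\|_{L^\gamma}^2.\tag{A.10}$$

**Lemma A.2.** *(i) Consider at most $n$ pairs $(A_i,A_i')$ of random nonnegative operators with expected traces at most $n^C$. Suppose that all observations entering $A_i$ precede all those entering $A_i'$ by at least $\sqrt n$. Then*

$$\sum_i\operatorname{tr}(A_iA_i')=O_p\Big\{\sum_i\operatorname{tr}(EA_i\,EA_i')+n^{-10}\Big\}.$$

*(ii) Let $\nu(x)=\#\{u\le n:X_u\in S,\ |X_u-x|\le Ch\}$. With probability at least $1-n^{-10}$ for large $n$, $\sup_x\nu(x)\le\bar\nu:=C'(1+n/M)\log^3n$. Moreover $r^2\bar\nu\le n^{-c_0}$.*

**Proof:** (i) Replace each operator by zero if its trace exceeds $n^{C+2}$. This changes the sum with probability $O(1/n)$ and decreases the mean operators. The covariance inequality, applied in the Hilbert–Schmidt space, now has an error smaller than any power of $n$. Markov's inequality gives the claim.

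(ii) It suffices to count visits to $O(M)$ cubes of side $h$. Split time into progressions of step $k=\lceil\log^2n\rceil$. Along a progression, the visit indicators of one cube are within total variation $2n\alpha(k)$ of independent Bernoulli variables. Apply Chernoff's bound and a union bound. The last assertion follows from (A.9). ∎

We next represent the null family linearly. After multiplication by a cutoff, $\theta\mapsto m_\theta(x)$ is an element $\Phi(x)$ of $H^{\lfloor p/2\rfloor+2}(R^p)$, with norm bounded in $x$. The evaluation functionals $e_\theta$ of this space are Lipschitz in $\theta$. Thus

$$m_\theta(x)=\langle e_\theta,\Phi(x)\rangle,\qquad\|e_\theta-e_{\theta'}\|\le C\|m_\theta-m_{\theta'}\|_f.\tag{A.11}$$

Let $g_\theta=m-m_\theta$, and let $\theta_*$ minimize $\|g_\theta\|_f$. Put $\Psi=(g_{\theta_*}/\|g_{\theta_*}\|_f,\Phi)$ and $a_\theta=(\|g_{\theta_*}\|_f,\,e_{\theta_*}-e_\theta)$. Then

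$$g_\theta=\langle a_\theta,\Psi\rangle,\qquad\|a_\theta\|\le C\|g_\theta\|_f,\qquad E\|\Psi(X_1)\|^2\le C,\qquad\sup_S\|\Psi\|\le C/r.$$

Write $y_\theta=\|g_\theta\|_f^2/r^2\ge1$.

Also write $K_h(x,y)=\langle\phi(x),\phi(y)\rangle$ in a Hilbert space, and let $\phi_t=\phi(X_t)$ and $\Sigma=E\{\sigma^2(X_1)\phi_1\otimes\phi_1\}$. Then $\|\phi\|^2\le CM$ and $\operatorname{tr}\Sigma^2=V_h$. By Schur's test, $\Sigma$ and $E\phi_1\otimes\phi_1$ have bounded operator norms. Unmarked norms of operators are Hilbert–Schmidt norms.

**Lemma A.3.** $\ \sum_tb_tU_t=\lambda\binom B2N^2Q_h(g_\theta)+o_p(\Gamma y_\theta)$.

**Proof:** Define

$$\zeta_i=N^{-1}\sum_{u\in I_i}\epsilon_u\phi_u,\qquad G_i=N^{-1}\sum_{u\in I_i}\phi_u\otimes\Psi(X_u),\qquad G=EG_i,\qquad D_i=G_i-G.$$

Then $\|G\|\le C$, $\|Ga_\theta\|^2=Q_h(g_\theta)$, and

$$\sum_tb_tU_t=\lambda N^2\sum_{i<j}\langle\zeta_i+G_ia_\theta,\ \zeta_j+G_ja_\theta\rangle.$$

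Martingale orthogonality gives $E\zeta_i\otimes\zeta_i\preceq\Sigma/N$. For a unit vector $e$, the variable $\langle e,\phi_1\rangle$ has bounded second moment and is at most $C\sqrt M$ in absolute value. Hence, for any $\delta>0$, (A.10) with $\gamma$ near 2 gives

$$E\|D_i\|^2\le Cn^{\delta-1}M,\qquad\|ED_iD_i^*\|_{\rm op}\le Cn^{\delta-1}r^{-2}.\tag{A.12}$$

For $i\ne j$ and small $\delta$, these bounds, Lemma A.2(i) and (A.9) yield

$$\langle\zeta_i,\zeta_j\rangle^2=O_p(M/n^2)=o_p(r^4),\qquad\|G_j^*\zeta_i\|^2=O_p(n^{-1}+n^{\delta-2}M)=o_p(r^2),$$

$$\|G^*D_j\|^2=O_p(n^{\delta-1}r^{-2})=o_p(1),\qquad\|D_i^*D_j\|^2=O_p(n^{2\delta-2}Mr^{-2})=o_p(1).$$

Each inner product in the sum is therefore $Q_h(g_\theta)+o_p(\|g_\theta\|_f^2)$. Finally, $\lambda n^2r^2\asymp\Gamma$. ∎

**Lemma A.4.** $\ \sum_tb_t^2U_t^2\le\lambda^2\binom B2N^2V_h+o_p(\Gamma y_\theta)$ *and* $\sum_t|b_t|^q=O_p(n^{-c_0}\Gamma y_\theta)$.

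**Proof:** Fix a block $I_j$, over which all sums in $t$ are taken. Let $I=\bigcup_{i<j}I_i$, $W=\sum_{u\in I}\epsilon_u\phi_u$ and $\beta(x)=\lambda\langle W,\phi(x)\rangle$. Then $b_t=\beta(X_t)+\tilde b_t$, where $\tilde b_t=\lambda N\sum_{i<j}\langle G_ia_\theta,\phi_t\rangle$.

*Step 1: terms involving $g_\theta$.* Lemma A.2(i) and (A.12) give

$$\sum_t\tilde b_t^2(1+\epsilon_t^2)\le C\lambda^2n^2\|a_\theta\|^2\sum_{i<j}\operatorname{tr}\Big\{G_iG_i^*\sum_t(1+\epsilon_t^2)\phi_t\otimes\phi_t\Big\}=\|g_\theta\|_f^2\,O_p\{\Gamma(n/M+n^\delta)\},$$

$$\sum_t\beta^2(X_t)g_\theta^2(X_t)\le\lambda^2\|a_\theta\|^2\operatorname{tr}\Big\{(W\otimes W)\sum_t\|\Psi(X_t)\|^2\phi_t\otimes\phi_t\Big\}=\|g_\theta\|_f^2\,O_p(\Gamma).$$

Both are $o_p(\Gamma y_\theta)$ by (A.9). Lemma A.2(ii) also gives $\max_t|\tilde b_t|\le Cr^2\bar\nu\le Cn^{-c_0}$ with probability tending to one.

*Step 2: the $q$th powers.* The Burkholder–Rosenthal inequality and Lemma A.2(ii) give

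$$nE|\beta(x)|^q\le Cnr^{2q}E\{\nu(x)^{q/2}\}\le C\Gamma(r^4\bar\nu)^{q/2-1}\le n^{-c_1}$$

for some $c_1\in(0,1)$. Partition $S$ into polynomially many cubes. Choose them so small that, when $\sum_{u\le n}|\epsilon_u|\le n^2$, both $\beta^2$ and $|\beta|^q$ oscillate by at most $n^{-2}$ on each cube. Apply Lemma A.2(i) to two diagonal matrices, one holding the cubewise infima of $|\beta|^q$ and the other the visit counts during $I_j$. This yields

$$\sum_t|\beta(X_t)|^q=O_p(n^{-c_1}).\tag{A.13}$$

Together with Step 1, it proves the second assertion.

*Step 3: averaging over the current block.* Consider the martingale $\sum_t\beta^2(X_t)\{\epsilon_t^2-E(\epsilon_t^2|\mathcal F_{t-1})\}$, stopped before the predictable sum in (A.13) exceeds $n^{-c_1/2}$. The von Bahr–Esseen inequality with exponent $q/2$ shows that it is $o_p(1)$. By (A.13), so is the unstopped martingale.

Let $F$ be the cubewise infimum of $\min(\beta^2,n^{-c_1})$. Since $\beta^2-\min(\beta^2,n^{-c_1})\le n^{c_1/2}|\beta|^q$,

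$$\sum_t\beta^2(X_t)\epsilon_t^2\le\sum_t(F\sigma^2)(X_t)+o_p(1).$$

Now $\sum_t\{(F\sigma^2)(X_t)-\int F\sigma^2f\}$ is the inner product of the vector of values of $F$ with a centred vector computed from $I_j$. By Lemma A.2(i) and (A.10), its square is $O_p(nE\|F\|_{L^\gamma(S)}^2+n^{-10})$. For $\gamma$ near 2,

$$nE\|F\|_{L^\gamma(S)}^2\le n\Big\{n^{-c_1(\gamma-1)}E\int_S\beta^2\Big\}^{2/\gamma}\le C\Gamma n^{1-2/\gamma-c_1}\to0.$$

Consequently

$$\sum_t\beta^2(X_t)\epsilon_t^2\le N\lambda^2\langle W,\Sigma W\rangle+o_p(1).\tag{A.14}$$

*Step 4: averaging over the earlier blocks.* With $W_u$ the partial sums of $W$,

$$\langle W,\Sigma W\rangle=\sum_{u\in I}\epsilon_u^2\langle\phi_u,\Sigma\phi_u\rangle+2\sum_{u\in I}\epsilon_u\langle W_{u-1},\Sigma\phi_u\rangle.$$

The terms of the first sum have mean at most $V_h$. After division by $M$ they have bounded moments of order $q/2$. Truncation and (A.10) bound this sum by $|I|V_h+o_p(nM)$.

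The second sum is a martingale with predictable variation at most $C\sum_u\langle W_{u-1},\Sigma\phi_u\rangle^2$. Split $W_{u-1}$ into the part from the last $\lceil\sqrt n\rceil$ times and the rest. The recent parts contribute $O_p(n^{3/2}M^2)$, by the Cauchy–Schwarz inequality. The other parts contribute $O_p(n^2M)$, by Lemma A.2(i). Lenglart's inequality shows that the martingale is $o_p(nM)$.

Thus (A.14) is at most $(j-1)N^2\lambda^2V_h+o_p(\Gamma)$. Write $b_tU_t=\beta(X_t)\epsilon_t+\beta(X_t)g_\theta(X_t)+\tilde b_tU_t$, and note that $U_t^2\le C(1+\epsilon_t^2)$. Step 1, the triangle inequality and summation over $j$ finish the proof. ∎

**Lemma A.5.** *Under the conditions of Theorem 3.2, without the lower bounds on $\Gamma_n$ in (i) and (ii),*

$$P\{\log T_n\ge(1+\varepsilon)\Gamma_n-H_n(s)\}\to1$$

*uniformly over $\mathcal B(s,\rho_n)$.*

**Proof:** Write $\Gamma=\Gamma_n$. Take a small $\eta$, a kernel $K$ from Lemma A.1, and $B\ge1/\eta$. Choose $h$ and $\lambda$ on the grids (2.3), within a factor $2^{1/B}$ of $h_0$ and $\lambda_0$.

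By (3.1) and Assumption A.3(ii), $g_\theta=\Delta+\Delta'$, where $\|\Delta\|_s\le L$ and $\Delta'$ lies in a fixed compact subset of $H^s(S)$. Functionals given by $L^2(S)$ functions are dense in the dual of $H^s(S)$. So for any $\delta>0$,

$$\|g_\theta\|_s^2=\langle g_\theta,\Delta+\Delta'\rangle_s\le(L+\delta)\|g_\theta\|_s+C_\delta\|g_\theta\|_f.$$

It follows that $\|g_\theta\|_s^2\le(1+\eta)L^2+C_\eta\|g_\theta\|_f^2$. By (A.2) and (A.4), for large $n$,

$$Q_h(g_\theta)\ge(1-C_0\eta)\frac{4s}{4s+d}\|g_\theta\|_f^2,$$

where $C_0$ denotes constants depending only on $s$ and $d$. Since $\binom B2N^2=\tfrac12n^2\{1+O(1/B)\}$, Lemmas A.3 and A.4, (A.3) and (A.5) give

$$\ell_n(\theta)\ge\Gamma\big[2y_\theta-1-\{C_0\eta+o_p(1)\}y_\theta\big].\tag{A.15}$$

Here $y_\theta\ge(1+\varepsilon)^2$. For small $\eta$, therefore, $\inf_\theta\ell_n(\theta)\ge(1+2\varepsilon)\Gamma$ with probability tending to one.

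Whenever $|s'-s|\le1/\log n$, the chosen $h$ and $\lambda$ correspond to $z_1,z_2=O(\log\Gamma)$ in (2.3). The $\Pi_n$-mass of the chosen point is thus at least $\exp\{-H_n(s)-O(\log\Gamma)\}$, and the lemma follows. ∎

The last lemma constructs least favourable alternatives. To cover $s\le d/4$, we offset the variance of the random signal by reducing the error variance. A related device appears in Wang et al. (2008).

**Lemma A.6.** *Suppose that Assumptions A.3(i) and A.4 hold. Let $s>0$, $c'>c>0$, $\Gamma=c\log\log n$ and $r=r_n(s,\Gamma)$. There are mixtures $P_{n,s}$ of laws of independent observations, with the same design as $P_0$, such that:*

*(i) the mixing measure gives $\mathcal B(s,r)$ probability tending to one;*

*(ii) given the design, the variables $\{Y_t-m_{\theta_0}(X_t)\}/\sigma(X_t)$ with $t\le n$ and $X_t\in S$ have law $N(0,I+A_s)$, where $A_s$ has zero diagonal and $|(A_s)_{ut}|\le Cr^21(|X_u-X_t|\le Cr^{1/s})$;*

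*(iii) the likelihood ratio $\mathcal L_s$ of the first $n$ observations with respect to $P_0$ satisfies $P_{n,s}\{\mathcal L_s>(\log n)^{c'}\}\to0$;*

*(iv) on the first $n/\log_2n$ observations, the total variation distance between $P_{n,s}$ and $P_0$ tends to zero.*

**Proof:** For a small $\eta>0$, put $h=(1+\eta)^{1/s}h_0$ and $\lambda=(1+\eta)(h/h_0)^d\lambda_0$. Choose an admissible $K$ with the $\chi_l$ supported in disjoint small cubes inside $S$. By the approximation in the proof of Lemma A.1, $v_K$ can be made as close as we wish to $\sigma^4v$, both in $L^2$ and in $L^1$ with weight $1+|\xi|^{2s}$.

Let $g$ be a centred Gaussian field with covariance $\lambda K_h$. Given $g$, take $m=m_{\theta_0}+g$ and Gaussian errors of variance $\sigma^2(x)-\lambda K_h(x,x)$ on $S$. Keep the law $P_0$ off $S$. Then (ii) holds with $(A_s)_{ut}=\lambda K_h(X_u,X_t)/\{\sigma(X_u)\sigma(X_t)\}$ for $u\ne t$.

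For (i), the spectral representation gives

$$E\|g\|_f^2=\frac{\lambda}{(2\pi h)^d}\iint fv_K,\qquad E\|g\|_{H^s(R^d)}^2=\frac{\lambda h^{-2s}}{(2\pi h)^d}\Big\{\iint|\xi|^{2s}v_K+o(1)\Big\}.$$

By (A.1) and (A.2), these are arbitrarily close in ratio to $(1+\eta)r^2$ and $L^2/(1+\eta)$. The covariance operators in the two spaces have norms $O(\lambda)$ and $O(\lambda h^{-2s})$. Both squared norms therefore have relative variance $O(h^d)$.

Sobolev's inequality on cubes of side $h$ gives $E\|g\|_\infty^\gamma\le C_\gamma h^{-d}r^\gamma\to0$ for large $\gamma$. Hence $|m|\le C_m$ with probability tending to one. Finally, (A.11) gives

$$\rho^2(m,\mathcal M)\ge\|g\|_f^2-C\Big\|\int_Sg\Phi f\Big\|^2,$$

and the last squared norm has expectation $O(\lambda)=o(r^2)$. This proves (i).

For (iii), the computation in (A.8) and (A.3) show that $E\|A_s\|^2$ is arbitrarily close in ratio to $4(1+\eta)^{2+d/s}\Gamma$. As a $U$-statistic, $\|A_s\|^2$ has variance $O(n^2r^8h^d+n^3r^8h^{2d})=o(1)$. Row sums and Lemma A.2(ii) give $\|A_s\|_{\rm op}=O_p(n^{-c_0})$.

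Given the design, under $P_{n,s}$,

$$\log\mathcal L_s=\tfrac12\{Z^\top A_sZ-\log\det(I+A_s)\},\qquad Z\sim N(0,I).$$

Its mean is $\tfrac14\|A_s\|^2\{1+O(\|A_s\|_{\rm op})\}$ and its variance is $\tfrac12\|A_s\|^2$. Chebyshev's inequality gives (iii) for small $\eta$.

For (iv), the submatrix belonging to the first $n/\log_2n$ observations has expected squared norm $O(\Gamma/\log^2n)$. The conditional Kullback–Leibler divergence thus tends to zero in probability, and Pinsker's inequality applies. ∎

### A.3. Proofs of Theorems 3.1–3.4

**Proof of Theorem 3.1:** For all real $x$,

$$\exp(x-x^2/2)\le1+x+|x|^q.$$

This is clear for $x\ge0$ and for $x\le-1$. For $x=-y\in(-1,0)$, the second derivative of $\exp(-y-y^2/2)$ is at most $3y$, so the function is at most $1-y+y^3/2$.

At the true parameter, $b_t$ is predictable and $U_t=\epsilon_t$. Each factor of $\exp\{\ell_n(\theta)\}$ then has conditional mean at most $(1+C_q|b_t|^q)\exp(-C_q|b_t|^q)\le1$. Hence $ET_n\le1$. Markov's inequality and $\sum_nw_n=1$ give both claims. ∎

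**Proof of Theorem 3.2:** Part (i) is immediate from Lemma A.5.

For (ii), fix $B'$ and let $n'$ be the largest number of the form $\lfloor2^{k/B'}\rfloor$ not exceeding $n$. If $B'$ is large, then $\rho_n\ge(1+\varepsilon/2)r_{n'}(s,\Gamma_n)$ for large $n$. Also $H_{n'}(s)\le H_n(s)$. Lemma A.5 at sample size $n'$ gives, with probability tending to one,

$$\log T_{n'}\ge(1+\varepsilon/2)\Gamma_n-H_n(s)\ge(1+\varepsilon/2)\log\log n.$$

Since $\log(1/w_{n'})\le\{1+o(1)\}\log\log n$, this implies $\tau\le n'$.

The bounds in Lemmas A.2–A.4 depend on $(f,\sigma)$ only through upper and lower bounds, and $\Lambda_s$ is continuous in $(f,\sigma)$. Uniformity over a compact set follows from a finite cover by the neighbourhoods in Lemma A.1.

For Remark 3.1, inequality (A.6) also holds with the Hölder norm, because $t<s$. Taking $k_l=k_*$ for every $l$ in Lemma A.1 gives $Q_h(g_\theta)\ge\frac12\|g_\theta\|_f^2-Ch^{2s}$ and $V_h\le Ch^{-d}$. In place of (A.15) we obtain $\ell_n(\theta)\ge\Gamma[\{c_0-o_p(1)\}y_\theta-C]$, which suffices when $y_\theta$ is large. For Remark 3.2, the factor $n^{-c_0}$ in Lemma A.4 absorbs $\log n$. ∎

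**Proof of Theorem 3.3:** We use a truncated second moment, as in Ingster and Suslina (2003). Fix $c'>c$ and $\eta\in(0,1/2)$ with $(1-2\eta)^2>\alpha$ and $1-\alpha-3\eta>0$.

By Lemma A.6, each $s\in\mathcal S_c$ has an integer $C$ such that $s\in[1/C,C]$ and, for all $n\ge C$:

- the test rejects (by time $n$, in the sequential case) with $P_{n,s}$-probability at least $1-\eta$;
- Lemma A.6(ii) holds with constant $C$;
- the quantities in Lemma A.6(iii) and (iv) are at most $\eta$.

Grouping by $C$ covers $\mathcal S_c$ by countably many bounded sets. Fix a nonempty one, with packing numbers $\mathcal N(\cdot)$. Put $\delta_n=(\log\log n)^2/\log n$, and choose in this set $\mathcal N(\delta_n)$ points that are $\delta_n$-separated. There are at most $\log n$ of them for large $n$.

Write $r_s=r_n(s,c\log\log n)$ and $h_s=r_s^{1/s}$. Two chosen points satisfy $|\log(h_s/h_{s'})|\ge c_0(\log\log n)^2$. If $h_s<h_{s'}$, then

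$$E|\operatorname{tr}(A_sA_{s'})|\le Cn^2r_s^2r_{s'}^2h_s^d\le C(h_s/h_{s'})^{d/2}\log\log n,$$

which is smaller than every power of $1/\log n$. Likewise $E\|A_s\|^2\le C\log\log n$. By Markov's inequality and Lemma A.2(ii), there is a design event $\Omega_n$, of probability tending to one, on which all chosen points satisfy

$$\|A_s\|_{\rm op}\le n^{-c_0},\qquad\|A_s\|\le\log n,\qquad|\operatorname{tr}(A_sA_{s'})|\le1/\log n\quad(s\ne s').$$

On $\Omega_n$, Gaussian integration gives, uniformly over $s\ne s'$,

$$E_0(\mathcal L_s\mathcal L_{s'}|X_1,\ldots,X_n)=\det(I-A_sA_{s'})^{-1/2}=1+o(1).$$

Average $\mathcal L_s1\{\mathcal L_s\le(\log n)^{c'}\}1_{\Omega_n}$ over the chosen points and apply the Cauchy–Schwarz inequality. For any event $\mathcal R$ determined by the first $n$ observations,

$$\Big\{\min_sP_{n,s}(\mathcal R)-\eta-o(1)\Big\}_+^2\le P_0(\mathcal R)\Big\{1+o(1)+\frac{(\log n)^{c'}}{\mathcal N(\delta_n)}\Big\}.\tag{A.16}$$

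(i) Take $\mathcal R$ to be the rejection region. Since $(1-2\eta)^2>\alpha$, (A.16) gives $\mathcal N(\delta_n)\le C(\log n)^{c'}$ for all large $n$. The upper box dimension is thus at most $c'$. Hence $\dim\mathcal S_c\le c'$, and we let $c'\downarrow c$.

(ii) For $n=2^k$ take $\mathcal R_k=\{2^k/k<\tau\le2^k\}$. Lemma A.6(iv) gives $P_{n,s}(\mathcal R_k)\ge1-\alpha-2\eta$.

Any value of $\tau$ belongs to at most $1+\log_2(2k_0)$ of the events $\mathcal R_k$ with $k_0\le k<2k_0$. One of them therefore has $P_0(\mathcal R_k)\le C(\log k_0)/k_0$. Applying (A.16) to it yields, for all large $k_0$,

$$1\le\mathcal N\{2\log^2(2k_0)/k_0\}\le Ck_0^{c'-1}\log k_0.$$

Thus $c'\ge1$ and the upper box dimension is at most $c'-1$. Let $c'\downarrow c$. ∎

**Proof of Theorem 3.4:** The impossibility statement follows from Theorem 3.3.

For each $j\ge1$, cover $\mathcal S$ by nonempty bounded subsets $\mathcal S_{ij}$, $i\ge1$, of upper box dimension at most $D+1/j$. Let $\mu_{ijk}$ be uniform on a maximal $2^{-k}$-separated subset of $\mathcal S_{ij}$. Take $\mu$ proportional to $\sum_{i,j,k\ge1}2^{-i-j}k^{-2}\mu_{ijk}$.

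Every $s\in\mathcal S_{ij}$ lies within $2^{-k}$ of an atom of $\mu_{ijk}$. Choosing $k=\lceil\log_2\log n\rceil$ shows that $\limsup_nH_n(s)/\log\log n\le D+1/j$. As $j$ is arbitrary, this upper limit is at most $D$ throughout $\mathcal S$.

Given $c>c^*$, apply Theorem 3.2 with $\Gamma_n=c''\log\log n$, where $c^*<c''<c$, and $1+\varepsilon=(c/c'')^{s/(4s+d)}$. ∎
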